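# Stability of Nearly Cooperative Quadratic Program Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity of Quadratic Program Networks (QPNs) is studied in the case where the nodes almost agree. Each node has private polyhedral constraints, and all nodes share one strongly convex quadratic cost up to linear terms of size $\epsilon$. At $\epsilon=0$, every acyclic network has the common optimum as its only equilibrium. It is shown that a network keeps all equilibria of every such problem within $O(\epsilon)$ of that optimum if and only if its depth is at most three and any two incomparable nodes with a common ancestor are both leaves. If the nodes optimize globally instead of locally, the same holds with depth four. On every other network, there are problems in which an arbitrarily small disagreement confines one node to any prescribed finite union of closed polyhedra. The equilibrium can thus remain unique and jump by a fixed distance. Under local optimization, these networks also carry problems in which arbitrarily small Gaussian noise creates exponentially many well-separated equilibria with high probability.

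**Keywords:** Multilevel · Equilibrium · Error Bounds · Quadratic Programming

## 1 Introduction

The purpose of this article is to determine which networks of decision problems can tolerate small errors in their costs. Laine [1] introduced Mathematical Program Networks in order to give one definition of equilibrium for any acyclic arrangement of optimization problems. For quadratic nodes, he described the solution graphs as unions of not-necessarily closed polyhedra and derived a search procedure from that description. Floating-point error is listed in [1] among the shortcomings to be addressed in future work. It will be seen that, outside a short list of networks, sensitivity to small errors belongs to the equilibria themselves.

The test used here is a mild one. A single strongly convex quadratic program is divided among the nodes, and each node receives a slightly different copy of the linear term. With exact copies the network is irrelevant, for a reason familiar from Radner's theory of teams [2]. One might expect it to be nearly irrelevant with inexact copies.

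Several pathologies of hierarchical problems are already known. Solutions can fail to exist for sequential decision-makers with different tastes [3], for several leaders with a common follower [4], and in continuous games that mix simultaneous and sequential moves [5]. Small feasibility tolerances can cause large errors in a bilevel problem with a nonconvex lower level [6]. Finite unions of polyhedra are representable by bilevel linear programs with linking constraints [7].

The closest recent work is that of Sugishita and Carvalho [8]. For bounded $k$-level linear programs without linking constraints, they prove that feasibility is decidable in polynomial time for $k\le4$ and is $\Sigma^p_{k-1}$-complete for $k\ge5$. The same threshold appears below for chains of globally optimizing nodes. Their results concern complexity on chains, with no restriction on how much the objectives differ. To the author's knowledge, no earlier work identifies the networks that are stable under small disagreements.

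Three results are proved, all for private polyhedral constraints and linear perturbations of a common strongly convex quadratic cost. Call a network *tame* if any two incomparable nodes with a common ancestor are both leaves, and its depth is at most three (four, if nodes optimize globally).

1. On a tame network, the distance from any equilibrium to the common optimum is at most a problem-dependent constant times the size of the perturbation (Theorem 4.3).
2. On every other network, an arbitrarily small perturbation of a suitable problem imposes a prescribed union of polyhedra as a hidden constraint (Theorem 4.8). The polyhedra need not be closed if nodes optimize locally. Hence stability is equivalent to tameness (Corollary 4.9).
3. If nodes optimize locally, as in [1], every network that is not tame also carries problems that fail under random perturbations (Theorem 4.12).

The networks of Nash games, bilevel and trilevel programs, and multi-leader-multi-follower games are tame. The layered network of a feedback game with two players and three stages is not. Neither is the four-node mixed hierarchy used, with equality constraints only, in [9].

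Notation is fixed in Section 2, and stability is defined in Section 3. The results are developed in Section 4. Two small examples are worked out in Section 5, and limitations are discussed in Section 6.

## 2 Basic Notation

Let $[N]=\{1,\dots,N\}$ and $a_+=\max(a,0)$. Vector norms are Euclidean, $\Pi_X$ is the projection onto $X$, and $1_K$ is the indicator function of $K$. A *not-necessarily closed polyhedron* is a finite intersection of open or closed halfspaces. A function is *piecewise linear* (PL) if it is built from affine functions by finitely many linear combinations and applications of $(\cdot)_+$. Maxima, minima and absolute values of PL functions are PL.

A *network* is a directed acyclic graph $G$ on $[N]$. If a directed path leads from $i$ to $j\ne i$, then $j$ is a *descendant* of $i$, written $j\prec i$. Let $D^i=\{i\}\cup\{j:j\prec i\}$. A *leaf* has no descendants. Two distinct nodes are *incomparable* if neither is a descendant of the other. The *depth* of $G$ is the largest number of nodes on a directed path.

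## 3 Formulation

The vector $x\in\mathbb R^n$ is partitioned into blocks $x^1,\dots,x^N$. Node $i$ has a cost $f^i(x)$ and a private constraint $x^i\in X^i$, where $X^i$ is a nonempty closed polyhedron. For $A\subset[N]$, the *$A$-fiber* through $x$ consists of the points that agree with $x$ outside the blocks in $A$.

**Definition 3.1 (Equilibrium [1]).** Working upward from the leaves, let
$$U^i=\{x:x^i\in X^i\}\cap\bigcap_{j\prec i}S^j .$$
The *solution graph* $S^i$ consists of those $x\in U^i$ that minimize $f^i$ over the part of $U^i$ in the $D^i$-fiber through $x$. The *equilibria* are the points of $S^*=\bigcap_iS^i$.

Under the *local convention*, which is that of [1], "minimize" refers to local minimizers. Under the *global convention* it refers to global minimizers, and a chain is then an ordinary optimistic multilevel program. Statements apply to both conventions unless one is specified.

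### 3.1 Team Problems

**Definition 3.2 (Team problem).** A *team problem* on $G$ consists of the blocks, the set $X=\prod_iX^i$, and a strongly convex quadratic $f$. The minimizer of $f$ on $X$ is denoted $x^\circ$. A *perturbation* $p=(p^1,\dots,p^N)$, with $p^i\in\mathbb R^n$, defines the QPN with costs
$$f^i(x)=f(x)+\langle p^i,x\rangle .$$
Its equilibrium set is $S^*(p)$, and $\|p\|=\max_i\|p^i\|$.

**Definition 3.3 (Stable network).** $G$ is *stable* if every team problem on $G$ has a constant $L$ such that
$$\|x-x^\circ\|\le L\|p\|\qquad\text{for all }p\text{ and all }x\in S^*(p).$$

Stability restricts the location of equilibria. It does not assert that they exist.

**Definition 3.4 (Tame network).** $G$ is *tame* if

- (a) any two incomparable nodes with a common ancestor are both leaves, and
- (b) its depth is at most $3$ under the local convention, or at most $4$ under the global convention.

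The obstructions to tameness are the following *patterns*. Each node is named after the variable that it will control.

| Pattern | Edges | Convention |
|---|---|---|
| Fork | $w\to u\to y,\quad w\to v$ | both |
| Diamond | $w\to u\to y,\quad w\to v\to y$ | both |
| 4-chain | $w\to t\to u\to y$ | local |
| 5-chain | $w\to s\to t\to u\to y$ | global |

**Lemma 3.5.** *If $G$ is not tame, then the restriction of $\prec$ to some set $P$ of nodes is the descendant relation of a pattern.*

*Proof.* If (b) fails, take a chain. If (a) fails, there are incomparable $u,v\prec w$ and a node $y\prec u$. Neither $v=y$ nor $v\prec y$ is possible. These four nodes form a diamond if $y\prec v$, and a fork otherwise. ∎

## 4 Development

Let $\mu$ and $M$ be the smallest and largest eigenvalues of the Hessian of $f$. The following standard facts about parametric quadratic programs are used throughout (see [10, 11]). Split $x=(z,y)$, let $Y$ be a nonempty closed polyhedron, and put
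$$V(z)=\min_{y\in Y}\ f(z,y)+\langle\pi,y\rangle. \tag{1}$$
The minimizer $y(z)$ is unique. It is $(M/\mu)$-Lipschitz in $z$ and $(1/\mu)$-Lipschitz in $\pi$. It is affine in $(z,\pi)$ on each of finitely many closed polyhedra covering the space. The function $V$ is convex and continuously differentiable, with
$$\nabla V(z)=\nabla_zf(z,y(z)). \tag{2}$$

If $y$ collects the blocks of a set $B$ of leaves, then $\bigcap_{j\in B}S^j$ is the graph of $y(z)$. Here $Y=\prod_{j\in B}X^j$, and the $j$th block of $\pi$ is the $j$th block of $p^j$. Indeed, the optimality conditions of these leaves are together those of (1).

Define the residuals $\rho_i(x)=x^i-\Pi_{X^i}(x^i-\nabla_if(x))$, which are $(2+M)$-Lipschitz. They vanish for all $i\in A$ exactly when $x$ minimizes $f$ on its $A$-fiber subject to the constraints of $A$. The usual projection error bound [11] states that
$$\|x-x^\circ\|\le\frac{1+M}{\mu}\,\|(\rho_1(x),\dots,\rho_N(x))\|. \tag{3}$$

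**Lemma 4.1.** *On every network, $S^*(0)=\{x^\circ\}$.*

*Proof.* It is shown by induction that $S^i=\{x:\rho_j(x)=0\ \forall j\in D^i\}$. If this holds for the descendants of $i$, then on $U^i$ their blocks are the minimizer in (1) with $\pi=0$. Node $i$ therefore minimizes the convex function $V$ over $x^i\in X^i$. By (2), its local and global minimizers are characterized by $\rho_i=0$. ∎

### 4.1 Error Bounds on Tame Networks

In this subsection $\epsilon=\|p\|$, and $C$ denotes constants that depend only on $\mu$, $M$ and $N$.

**Lemma 4.2.** *For a team problem on a tame network, there is a constant $L_0$ such that $\|\rho_r(x)\|\le L_0\epsilon$ for every perturbation, every node $r$ and every $x\in S^r$. Under the global convention, or at depth at most two, $L_0$ depends only on $\mu,M,N$.*

*Proof.* By condition (a), the descendants of $r$ consist of a set $B$ of leaves and a chain of $k$ non-leaves, each of which lies above all of $B$. By (b), $k\le1$ under the local convention and $k\le2$ under the global one.

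*Local convention.* It suffices to prove
$$\langle\nabla_rf(x),\xi-x^r\rangle\ge-L_0\epsilon\|\xi-x^r\|\qquad\forall\xi\in X^r. \tag{4}$$
Indeed, the projection inequality gives $\|\rho_r\|^2\le\langle\nabla_rf,\rho_r\rangle$, and (4) can be applied with $\xi=x^r-\rho_r$.

Apply (1) to the leaves in $B$. For every node $i$,
$$f^i(z,y(z))=V(z)+e^i(z),\qquad e^i(z)=\langle p^i,(z,y(z))\rangle-\langle\pi,y(z)\rangle,$$
and $e^i$ is $C\epsilon$-Lipschitz. If $k=0$, then $x^r$ locally minimizes $V+e^r$ on $X^r$. Together with (2), this gives (4) with $L_0=C$.

Let $k=1$, let $a$ be the non-leaf descendant, and write $w=x^r$ and $u=x^a$. On each polyhedron on which $y$ is affine in $(z,p)$, the function $f^a(z,y(z))$ is quadratic in $(z,p)$ and strictly convex in $u$. A local minimizer $u$ minimizes one of these quadratics with its active inequalities imposed as equations. It is therefore the value of one of finitely many affine functions of $p$ and of the other coordinates of $z$. These functions depend only on the team problem. Let $\Gamma$ bound their Lipschitz constants.

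In particular, node $a$ has finitely many local minimizers on each fiber. Each is strict, since nearby points of equal cost would also be local minimizers.

Fix $\xi\in X^r$, and put $d=\xi-w$ and $w_\tau=w+\tau d$. With $w_\tau$ in place of $w$, minimize $V+e^a$ over the intersection of $X^a$ with a small closed ball about $u$. By strictness and continuity, the minimizers $u_\tau$ tend to $u$ as $\tau\downarrow0$, so they are eventually local minimizers on $X^a$. Along some sequence $\tau\downarrow0$ they are given by a single one of the affine functions, and by continuity so is $u$. Along this sequence,
$$\|u_\tau-u\|\le\Gamma\tau\|d\|.$$

Let $z_\tau$ be $z$ with $(w,u)$ replaced by $(w_\tau,u_\tau)$. The points $(z_\tau,y(z_\tau))$ lie in $U^r$ and tend to $x$ within its $D^r$-fiber. Optimality for $r$ and convexity of $V$ give
$$-C\epsilon\|z_\tau-z\|\le V(z_\tau)-V(z)\le\tau\langle\nabla_wV(z_\tau),d\rangle+\langle\nabla_uV(z_\tau),u_\tau-u\rangle .$$
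The last term is at most $C\epsilon\|u_\tau-u\|$, by the case $k=0$ applied to node $a$ at $z_\tau$. Dividing by $\tau$ and passing to the limit proves (4) with $L_0=C(1+\Gamma)$.

*Global convention.* Let $x^\dagger$ minimize $f$ on the $D^r$-fiber through $x$, subject to the constraints of $D^r$. It is shown by induction on $k$ that
$$\Delta:=f(x)-f(x^\dagger)\le C\epsilon^2. \tag{5}$$
This suffices, because $\|x-x^\dagger\|^2\le2\Delta/\mu$ and $\rho_r(x^\dagger)=0$.

Now let $y$ collect the blocks of all descendants of $r$, let $V_0$ be (1) with $\pi=0$, and put $W=\bigcap_{j\prec r}S^j$. Two properties are needed:

- (i) $W$ contains a point $(z,y)$ for every $z$;
- (ii) $f(z,y)\le V_0(z)+C\epsilon^2$ on $W$.

For $k=0$, the set $W$ is the graph of the minimizer in (1), and (ii) holds with error at most $\|\pi\|^2/\mu$. For $k\ge1$, one has $W=S^a$, where $a$ is the highest descendant of $r$, and (ii) is the induction hypothesis.

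If $k=1$, node $a$ minimizes a continuous coercive function over the fixed set $X^a$. Hence (i) holds, and $S^a$ is closed. If $k=2$, the previous case shows that $U^a$ is closed and meets every $D^a$-fiber, so (i) again follows from coercivity. (A similar closedness argument is used for linear programs in [8].)

Choose $x'\in W$ with the same $z$-part as $x^\dagger$. Then $x'$ is available to node $r$, and $f(x')\le f(x^\dagger)+C\epsilon^2$. In particular $\|x'-x^\dagger\|\le C\epsilon$. From $f^r(x)\le f^r(x')$ it follows that
$$\Delta\le C\epsilon^2+\epsilon\|x-x'\|\le C\epsilon^2+\epsilon\sqrt{2\Delta/\mu},$$
which implies (5). ∎

**Theorem 4.3.** *Every tame network is stable. Under the global convention, or at depth at most two, $L$ can be chosen to depend only on $\mu,M,N$.*

*Proof.* Combine Lemma 4.2 with (3). ∎

### 4.2 Hidden Constraints

The converse begins with a way of turning linear perturbations into arbitrary PL perturbations. Quadratic programs that evaluate PL circuits are known [12, 13], and decreasing gate weights are used in [12]. The version needed here is jointly strongly convex, has only sign constraints, and has a prescribed value function.

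**Lemma 4.4.** *Let $V(z)$ be a strongly convex quadratic, and let $h^i(z)$ be finitely many PL functions. There are a strongly convex quadratic $f(z,y)$ and affine functions $\lambda^i(z,y)$ such that $y(z)=\arg\min_{y\ge0}f(z,y)$ satisfies*
$$f(z,y(z))=V(z),\qquad\lambda^i(z,y(z))=h^i(z).$$

*Proof.* Write the computation of the $h^i$ as a sequence of steps $y_j=(\ell_j)_+$, where $\ell_j$ is affine in $z,y_1,\dots,y_{j-1}$. Each $h^i$ is then an affine function $\lambda^i$ of $z$ and the $y_j$. Introduce a second variable $y_j'$ for each step, and put
$$b_j=\tfrac12(y_j-y_j'-\ell_j)^2+y_jy_j'=\tfrac12(y_j-\ell_j)^2+\tfrac12(y_j'+\ell_j)^2-\tfrac12\ell_j^2 .$$
Let $f_0=V$ and $f_j=f_{j-1}+\eta_jb_j$. Here $\eta_j>0$ is so small that $f_{j-1}-\frac12\eta_j\ell_j^2$ is strongly convex. The second expression for $b_j$ shows that $f_j$ is strongly convex.

The first expression shows that $b_j\ge0$ when $y_j,y_j'\ge0$, with equality exactly when $y_j=(\ell_j)_+$ and $y_j'=(-\ell_j)_+$. The last $f_j$ therefore has the stated properties, with $y$ collecting both kinds of variables. ∎

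**Lemma 4.5.** *Let $K\subset\mathbb R^d$ be a nonempty finite union of not-necessarily closed polyhedra. There is a PL function $g(u,w)$ on $\mathbb R\times\mathbb R^d$ such that, for each $w$,*

- *$g(\cdot,w)$ is a nondecreasing, $1$-Lipschitz function of $|u|$, and*
- *$g(u,w)=1_K(w)|u|$ for all sufficiently small $|u|$.*

*If the polyhedra are closed, one may take $g=(|u|-\varphi(w))_+$, where $\varphi\ge0$ is PL with zero set $K$.*

*Proof.* A closed polyhedron is the zero set of the sum of its constraint violations. A minimum of such sums gives $\varphi$ in the closed case.

In general, the finite symmetric differences of closed polyhedra are closed under intersection and complementation. Hence $K=K_1\triangle\cdots\triangle K_k$ for some closed polyhedra $K_j$. Take nonnegative PL functions with these zero sets, and sort their values into $\psi_1\le\dots\le\psi_k$. The $\psi_j$ are PL. Put
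$$g(u,w)=\sum_{j=1}^k(-1)^{j+1}(|u|-\psi_j(w))_+ .$$
Its slope in $|u|$ is the parity of $\#\{j:\psi_j(w)<|u|\}$. For small $|u|>0$, this is the parity of $\#\{j:w\in K_j\}$, which equals $1_K(w)$. ∎

**Lemma 4.6.** *Let $K$ be as in Lemma 4.5, with closed polyhedra under the global convention. Let $F$ be a strongly convex quadratic on $\mathbb R^d$. Each pattern carries a team problem with only sign constraints, and a perturbation $\bar p$, with the following properties.*

- *The $w$-block of $x^\circ$ is the unconstrained minimizer of $F$.*
- *Under $\epsilon\bar p$, for every $\epsilon>0$, the set $U^w$ is the graph of a continuous function of $w\in K$. On this set the cost of node $w$ is $F(w)$ plus a constant.*

*Proof.* Lemma 4.4 is applied to the functions $V$ and $h^i$ specified below. Node $y$ has the constraint $y\ge0$, and the other blocks, which form $z$, are unconstrained. The vector $\bar p^i$ is the gradient of $\lambda^i$, and is zero when no $h^i$ is specified. An ancestor $i$ of $y$ then has the reduced cost $V+\epsilon h^i$, up to a constant. In each case the assertion about $x^\circ$ is evident from $V$.

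*Fork and diamond.* Take
$$V=F(w)+\tfrac12u^2+\tfrac12(v-u)^2,\qquad h^u=g(u,w)-|u-2v| .$$
When $y=y(z)$, node $v$ is optimal exactly if $\partial_vV=0$, that is, if $v=u$. This is immediate for the diamond, and follows from (2) for the fork.

Suppose that $u=v\ne0$, and move $u$ slightly toward zero with $v$ fixed. Both $V$ and $-|u-2v|$ decrease, and $g$ does not increase. So node $u$ is not optimal.

When $v=0$, the cost of node $u$ is
$$F(w)+u^2+\epsilon\,(g(u,w)-|u|).$$
This has a local minimum at $u=0$ exactly when $w\in K$. In the closed case that minimum is global, because $g(u,w)=|u|$ for $w\in K$. Thus $U^w$ is described by $w\in K$, $u=v=0$ and $y=y(z)$.

*4-chain, local convention.* Take
$$V=F(w)+\tfrac12t^2+\tfrac12u^2,\qquad h^u=3g(u,w)-2|u-t|,\qquad h^t=6|u-t| .$$
At a point with $u=t\ne0$, the slope of $h^u$ in $u$ jumps by at most $3-4<0$, so node $u$ is not optimal. At $u=t=0$, the function $h^u$ is locally $(3\cdot1_K(w)-2)|u|$, so node $u$ is optimal exactly when $w\in K$. Node $t$ is then optimal too, since its cost is never below $F(w)$.

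Now consider a point of $S^u$ with $u\neq t$. Since $h^u$ is $5$-Lipschitz in $u$, it satisfies $|u|\le5\epsilon$. A small change of $t$ alters the cost of node $u$ near this point only by a constant, so the same $u$ remains a local minimizer. Moving $t$ toward $u$ changes the cost of node $t$ at the rate
$$t\,\mathrm{sgn}(u-t)-6\epsilon<|u|-6\epsilon<0 .$$
The point is therefore not in $S^t$. Thus $U^w$ is described by $w\in K$, $t=u=0$ and $y=y(z)$.

*5-chain, global convention.* This case uses tie-breaking, in the spirit of the nonexistence example of [3]. Take
$$V=F(w)+\tfrac12(s^2+t^2+u^2),\qquad h^u=-|u-s|,\qquad h^t=|u+\varphi(w)|,\qquad h^s=-u .$$
Node $u$ chooses $u=\epsilon$ if $s<0$, chooses $u=-\epsilon$ if $s>0$, and accepts both values if $s=0$. Node $t$ sets $t=0$. At $s=0$, it keeps both values of $u$ if $\varphi(w)=0$, and only $u=-\epsilon$ otherwise.

Node $s$ therefore minimizes $F(w)+\frac12s^2+\frac12\epsilon^2-\epsilon u$. The infimum $F(w)-\frac12\epsilon^2$ is approached as $s\uparrow0$. It is attained exactly when $(s,u)=(0,\epsilon)$ is available, that is, when $w\in K$. Thus $U^w$ is described by $w\in K$, $s=t=0$, $u=\epsilon$ and $y=y(z)$. ∎

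It remains to pass from a pattern $P$ to a network $G$ that contains it as in Lemma 3.5. A team problem on $P$ is *extended* to $G$ by giving each node $j\notin P$ an unconstrained scalar $\xi_j$ and adding $\frac12\xi_j^2$ to $f$. Some care is needed, because such a node also optimizes over the variables of its descendants.

Fix a perturbation on $G$. Let $T^i$, for $i\in P$, be the solution graphs of the pattern under the restricted perturbation. Put $T_A=\bigcap_{i\in A}T^i$, with $T_\emptyset$ the whole space, and $A_j=D^j\cap P$. Let $\xi_j^*$ minimize the $\xi_j$-part of $f^j$.

**Lemma 4.7.** *Let $O$ be an open set in the space of pattern variables, taken to be the whole space under the global convention. Suppose that, for each $j\notin P$, every point of $T_{A_j}\cap O$ minimizes the pattern part of $f^j$ on its $A_j$-fiber within $T_{A_j}$. Then, among points whose pattern variables lie in $O$, every solution graph $S^j$ of $G$ is described by*
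$$\text{pattern variables in }T_{A_j},\qquad\xi_k=\xi_k^*\quad\forall k\in D^j\setminus P .$$

*Proof.* Proceed upward from the leaves. By induction, the descendants of $j$ fix their own variables $\xi_k$ and restrict the pattern variables to $T_{A_j\setminus\{j\}}$. If $j\in P$, the remaining problem is the one that $j$ solves in the pattern. If $j\notin P$, the problem separates. One part gives $\xi_j=\xi_j^*$, and by hypothesis the other part excludes no point. The restriction to $O$ does not affect local optimality, because $O$ is open. ∎

**Theorem 4.8.** *Suppose that $G$ is not tame. Let $K\subset\mathbb R^d$ be a nonempty finite union of not-necessarily closed polyhedra, which are required to be closed under the global convention. Let $F$ be a strongly convex quadratic on $\mathbb R^d$. There are a team problem on $G$ with only sign constraints, a node with block $w\in\mathbb R^d$, and a perturbation $\bar p$ such that:*

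1. *the $w$-block of $x^\circ$ is the unconstrained minimizer of $F$;*
2. *under $\epsilon\bar p$, for every $\epsilon>0$, the projection of $U^w$ onto $w$ is $K$;*
3. *for every $\epsilon>0$, the map $x\mapsto w$ is a bijection from $S^*(\epsilon\bar p)$ onto the set of minimizers of $F$ on $K$, local or global according to the convention.*

*Proof.* Extend the problem of Lemma 4.6 to $G$. The assertions follow from Lemma 4.7, with $O$ the whole space, once its hypothesis is arranged for each $j\notin P$.

If $A_j$ has a node $i$ above all its other nodes, let $\bar p^j=\bar p^i$. Then $T_{A_j}=T^i$. Each point of $T^i$ minimizes $f^i$ on its fiber within the feasible set of $i$, and hence also within the subset $T^i$.

Otherwise let $\bar p^j=0$. Since $A_j$ contains all pattern descendants of its members, it is empty, or $\{v,y\}$ in the fork, or $\{u,v,y\}$ in the fork or diamond. In each case $T_{A_j}$ has at most one point in each fiber. For $\{v,y\}$ this follows from (1), and for $\{u,v,y\}$ it follows from Lemma 4.6. ∎

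The second assertion is a converse to the description of solution graphs in [1]. Under the local convention, every set allowed by that description occurs as the choice set of a node, arbitrarily close to a single convex program.

**Corollary 4.9.** *A network is stable if and only if it is tame. If it is not tame, there are a team problem and a perturbation $\bar p$ such that $S^*(\epsilon\bar p)$ is a single point $x_\epsilon$ for every $\epsilon\ge0$, with $x_0=x^\circ$ and*
$$\|x_\epsilon-x^\circ\|\ge1\qquad\text{for every }\epsilon>0 .$$

*Proof.* Use Theorem 4.3, Lemma 4.1, and Theorem 4.8 with $F(w)=\frac12w^2$ and $K=\{1\}$. ∎

Since the equilibrium is unique, no rule for selecting among equilibria can restore continuity.

### 4.3 Random Perturbations

The perturbations above were chosen exactly. It is now shown that, under the local convention, instability also occurs for open sets of perturbations. That convention is assumed throughout this subsection.

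**Lemma 4.10.** *On any network, if $x^\circ$ is interior to $X$, then every sufficiently small $p$ has an equilibrium at distance $O(\|p\|)$ from $x^\circ$.*

*Proof.* First remove the constraints. It is shown by induction that there are vectors $c_j=O(\|p\|)$ with
$$S^i=\{x:\nabla_jf(x)=c_j\ \ \forall j\in D^i\}.$$
If this holds below $i$, the descendants of $i$ respond affinely, with slopes that do not depend on $p$. The reduced cost of $i$ is strictly convex. Its gradient is $\nabla_if(x)$ plus a fixed linear function of $p^i$ and of the $c_j$ with $j\prec i$. This defines $c_i$.

The equilibrium therefore solves $\nabla f(x)=c$, while $\nabla f(x^\circ)=0$. For small $p$ it lies in the interior of $X$, where the constraints have no effect on any solution graph. ∎

**Lemma 4.11.** *Suppose that $G$ is not tame. There are a team problem on $G$ with only sign constraints, a scalar block $w$, a perturbation $\bar p$, and $\delta>0$ with the following properties. The point $x^\circ$ is interior to $X$ and has $w=0$. For all sufficiently small $\sigma>0$, every $p$ with $\|p-\sigma\bar p\|\le\delta\sigma$ has an equilibrium with $w>3/4$.*

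*Proof.* The three patterns are treated first.

*Fork.* Let $z=(w,u,v)$, impose $y\ge0$, and take
$$f=\tfrac12w^2+\tfrac12u^2+\tfrac12(v-u)^2+\tfrac12(y-\ell)^2,\qquad\ell=1-w+u-2v. \tag{6}$$
Then $x^\circ=(0,0,0,1)$. Write $p^i_y$ for the coefficient of $y$ in $p^i$. Let $\bar p^u_y=1$, let all other entries of $\bar p$ vanish, and take $\delta<1/2$. Then $\gamma:=p^u_y-p^y_y>0$.

Put $m=\ell-p^y_y$ and $\nu=\min(m,0)$. The leaf $y$ responds with $y=m_+$. Up to terms independent of $u$, the reduced cost of node $u$ is the strictly convex function
$$\tfrac12u^2+\tfrac12(v-u)^2+\tfrac12\nu^2+\gamma m_++c_1u,\qquad c_1=p^y_y+p^u_u .$$
With $c_2=2p^y_y-p^v_v$, the optimality conditions of nodes $u$ and $v$ are
$$2u-v+\nu+\theta+c_1=0,\qquad v-u=2\nu+c_2 .$$
Here $\theta=0$ if $m<0$, $\theta\in[0,\gamma]$ if $m=0$, and $\theta=\gamma$ if $m>0$. Solving these equations together with the definition of $m$ describes $U^w$ as the curve
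$$z=z'+(\theta-m-5\nu,\ \nu-\theta,\ 3\nu-\theta),\qquad z'=(1,0,0)+O(\|p\|). \tag{7}$$
Near $z'$, it consists of two segments leaving $z'$ in the directions $(1,-1,-1)$ and $(6,-1,-3)$, with $y=0$ on both. The $z$-gradient of $f^w$ at $(z',0)$ is $(1,0,0)+O(\|p\|)$. The cost of node $w$ thus increases along both segments, and $(z',0)$ is an equilibrium.

*Diamond and 4-chain.* Let $z=(w,u,v)$ or $z=(w,t,u)$, respectively. Impose $y\in\mathbb R^3_{\ge0}$, and take
$$f=\tfrac12\|z\|^2+\tfrac12\sum_{j=1}^3(y_j-\ell_j(z))^2$$
with the following affine functions.

| | $\ell_1$ | $\ell_2$ | $\ell_3$ |
|---|---|---|---|
| Diamond | $1-w+u$ | $1-w+u-2v$ | $1-w-u+v$ |
| 4-chain | $1-w+u$ | $2-2w+u$ | $1-w-t+u$ |

The $\ell_j$ are positive at $z=0$, so $x^\circ=(0,\ell(0))$ is interior. They have independent gradients and vanish at $(1,0,0)$.

Let $\beta$ be the $y$-block of $p^y$, and put $m_j=\ell_j-\beta_j$. The leaf responds with $y_j=(m_j)_+$. Let $z'$ be the common zero of the $m_j$, and use the coordinates $\tilde z=z-z'$. Define $h^w=0$ and
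$$\begin{aligned}\text{diamond:}&\quad h^u=|m_1|+|m_2|+\tilde u,& h^v&=|m_3|;\\ \text{4-chain:}&\quad h^u=2|m_1|+2|m_2|-3|m_3|,& h^t&=|m_3|.\end{aligned}$$
Since $|m_j|=2y_j-m_j$ on $S^y$, there is a fixed $\bar p$, with $\bar p^y=\bar p^w=0$, such that $\langle\bar p^i,x\rangle=h^i+\text{const}$ on $S^y$. In particular $\|\beta\|\le\delta\sigma$.

Let $O=\{(z,y):\|\tilde z\|<\delta\sigma\}$. On $S^y\cap O$, both $z-(1,0,0)$ and $y-\ell(z)$ have norm $O(\delta\sigma)$. The reduced cost of each non-leaf $i$ is therefore
$$\tilde w+\sigma h^i+e^i,$$
where $e^i$ is $C\delta\sigma$-Lipschitz and $C$ is an absolute constant. Choose $\delta$ with $C\delta<1/4$, and let $\sigma\le1$. All slopes of $h^u$ in $\tilde u$, and of $h^v$ in $\tilde v$, are odd integers. The remainders cannot change their signs. Within $O$, nodes $u$ and $v$ thus have the same local minimizers as $h^u$ and $h^v$.

In the diamond, these are given by $\max(m_1,m_2)=0$ and by $m_3=0$. Hence $U^w\cap O$ consists of two segments leaving $\tilde z=0$ in the directions $(1,1,2)$ and $(1,-3,-2)$. Both vectors have norm less than $4$, so $\tilde w+e^w$ increases along them. The point $\tilde z=0$ is an equilibrium.

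In the 4-chain, a local minimizer of $h^u$ satisfies $m_1m_2=0$. If also $m_3=0$, then $\tilde z=0$, since otherwise the slope jumps by at most $4-6<0$. If $m_3\ne0$, the minimizer persists under small changes of $\tilde t$, and node $t$ gains by reducing $|m_3|$. Thus only $\tilde z=0$ can belong to $S^t\cap O$.

This point does belong to $S^t$. When $\tilde w=0$, the only local minimizer of $h^u=4|\tilde u|-3|\tilde u-\tilde t|$ is $\tilde u=0$, and node $t$ then minimizes $\sigma|\tilde t|+e^t$. So $\tilde z=0$ is an isolated point of $U^w$, and is therefore an equilibrium.

*General networks.* Extend the problem to $G$, and extend $\bar p$ by zeros. In the fork, take $O$ to be a small neighborhood of $(z',0)$. In all three patterns, the descriptions above and (1) show that each set $T_{A_j}\cap O$ has finitely many points in every $A_j$-fiber. An isolated point is a local minimizer of any cost, so Lemma 4.7 applies. Finally, $z'\to(1,0,0)$ as $\sigma\to0$. ∎

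**Theorem 4.12.** *Under the local convention, suppose that $G$ is not tame. There is $c>0$ such that, for every $k$, there are $\sigma_k>0$ and a team problem on $G$ with the following properties. The problem has $O(k)$ variables and only sign constraints, none of which is active at $x^\circ$. If the entries of $p$ are independent $\mathcal N(0,\sigma^2)$ with $0<\sigma<\sigma_k$, then with probability at least $1-2e^{-ck}$ there are at least $2^{ck}$ equilibria at pairwise distance at least $1/2$.*

*Proof.* Take the direct sum of $k$ copies of the problem in Lemma 4.11, with each node controlling its block in every copy. The local minimizers of a separable function on a product of sets are the tuples of local minimizers. By induction, every solution graph is the product of those of the copies.

Call a copy *successful* if its part of $p$ is within $\delta\sigma$ of $\sigma\bar p$. These events are independent, and have a probability $\kappa>0$ that does not depend on $\sigma$. By the Chernoff bound, at least $\kappa k/2$ copies are successful, except with probability at most $e^{-\kappa k/8}$.

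For small $\sigma_k$, Lemma 4.10 gives every copy an equilibrium with $|w|<1/4$, again except with probability at most $e^{-\kappa k/8}$. Each successful copy has a second equilibrium with $w>3/4$. Choosing between the two in each successful copy proves the claim with $c=\kappa/8$. ∎

## 5 Examples

Both examples use the local convention and scalar blocks.

### 5.1 A Fork with One Inequality

| Node | Cost | Constraint | Children |
|---|---|---|---|
| $w$ | $f$ | none | $u,v$ |
| $u$ | $f+\epsilon y$ | none | $y$ |
| $v$ | $f$ | none | none |
| $y$ | $f$ | $y\ge0$ | none |

Here $f$ is given by (6). Every node below $w$ solves a strictly convex problem, and these nodes have an equilibrium for every value of $w$. For $\epsilon>0$, the curve (7) has three pieces in the coordinates $(w,u,v,y)$:
$$\begin{aligned}&(1+\epsilon-\tau,\,-\epsilon,\,-\epsilon,\,\tau),&&\tau\ge0,\\&(1+\tau,\,-\tau,\,-\tau,\,0),&&0\le\tau\le\epsilon,\\&(1+6\tau,\,-\tau,\,-3\tau,\,0),&&\tau\ge0 .\end{aligned}$$
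The middle piece makes the curve double back in $w$. There are exactly two equilibria. One is $(0,-\epsilon,-\epsilon,1+\epsilon)$, close to $x^\circ$. The other is the corner $(1,0,0,0)$, where $f$ exceeds its minimum by $1/2$.

Consider a method that optimizes over one polyhedral piece at a time, as the search in [1] does. If it starts on the third piece, it stops at the corner, however small $\epsilon$ is.

### 5.2 A Trilevel Program with a Steep Response

| Node | Cost | Constraint | Children |
|---|---|---|---|
| $w$ | $f-\epsilon u$ | none | $u$ |
| $u$ | $f+\epsilon y$ | none | $y$ |
| $y$ | $f$ | $y\ge0$ | none |

Here $f=\frac12w^2+\frac12u^2+\frac12(y-1+w-\eta u)^2$ and $0<\eta<\epsilon\le1$. The numbers $\mu$ and $M$ lie between positive absolute constants, and $x^\circ=(0,0,1)$.

Near $(1,0,0)$, the graph $S^u$ consists of two segments with directions $(-\eta^2,-\eta,0)$ and $(1+\eta^2,\eta,0)$. The derivatives of $f^w$ along them are $\eta(\epsilon-\eta)$ and $1+\eta^2-\epsilon\eta$. Both are positive, so $(1,0,0)$ is an equilibrium.

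Letting $\epsilon\downarrow\eta$ shows that $L\ge1/\eta$. At depth three under the local convention, the constant in Theorem 4.3 therefore cannot be bounded in terms of $\mu,M,N$ alone.

## 6 Conclusion

The acyclic networks that tolerate small linear disagreements about a common strongly convex quadratic program were identified. Under the local definition of [1], the only obstructions are the fork, the diamond and the chain of four nodes. Global optimization allows one more level in a chain, and does not help with the other two.

The results have limitations. The error bound assumes private constraints and a common Hessian, and it does not guarantee that equilibria exist. The negative results provide bad problems on each network that is not tame, and do not say that every problem on such a network is bad. Whether the failure under the global convention persists for random perturbations is left open.

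## References

1. Laine, F.: Mathematical program networks. arXiv:2404.03767 (2024)
2. Radner, R.: Team decision problems. Ann. Math. Statist. 33, 857–881 (1962)
3. Peleg, B., Yaari, M.E.: On the existence of a consistent course of action when tastes are changing. Rev. Econ. Stud. 40, 391–401 (1973)
4. Pang, J.-S., Fukushima, M.: Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games. Comput. Manag. Sci. 2, 21–56 (2005)
5. Harris, C., Reny, P., Robson, A.: The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization. Econometrica 63, 507–544 (1995)
6. Beck, Y., Bienstock, D., Schmidt, M., Thürauf, J.: On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level. J. Optim. Theory Appl. 198, 428–447 (2023)
7. Basu, A., Ryan, C.T., Sankaranarayanan, S.: Mixed-integer bilevel representability. Math. Program. 185, 163–197 (2021)
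8. Sugishita, N., Carvalho, M.: Price of coupling in multilevel linear programming. arXiv:2605.25100 (2026)
9. Khan, H., Lee, D.H., Li, J., Qiu, T., Ellis, C., Milzman, J., Suttle, W., Fridovich-Keil, D.: Efficiently solving mixed-hierarchy games with quasi-policy approximations. arXiv:2602.01568 (2026)
10. Bemporad, A., Morari, M., Dua, V., Pistikopoulos, E.N.: The explicit linear quadratic regulator for constrained systems. Automatica 38, 3–20 (2002)
11. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer (2003)
12. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of computing KKT solutions of quadratic programs. arXiv:2311.13738 (2023)
13. Li, X., Liu, K., You, K.: APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862 (2026)
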